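# The Worst-Case Size of Dual Basis Cuts in Two-Stage Adaptive Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dual Basis Cuts (DBC) algorithm of Bertsimas and Shtern (2018) verifies first-stage feasibility by partitioning a dual uncertainty set. Their bound on the size of its tree is doubly exponential. For uncertainty polytopes with $l$ parameters and $d\ge 2l$ constraints, $l$ large, we show that the worst-case size is $(d/l)^{\Theta(l^2)}$, although such polytopes have only $(d/l)^{O(l)}$ vertices. The lower bound holds for every choice of interior points and optimal bases, with the rows of each basis scanned in index order. If rows that are redundant in the description of a basis region may be deleted, the same bound holds for $d\ge l^{1+\epsilon}$, and otherwise it loses at most a factor $O(\log l)$ in the exponent.

## 1 Introduction

In two-stage adaptive optimization, some decisions are fixed before the uncertain data are observed and the others are chosen afterwards. We consider the linear model

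$$\min_{\mathbf x\in X}\ \max_{\mathbf u\in U}\ \min_{\mathbf y\ge \mathbf 0}\ \{\mathbf a^T\mathbf x+\mathbf b^T\mathbf y:\ \mathbf{Ax}+\mathbf{By}+\mathbf{Cu}\ge \mathbf c\},\tag{1}$$

where $U=\{\mathbf u\in\mathbb R^l:\mathbf{Du}\le\mathbf d,\ \mathbf u\ge\mathbf 0\}$ is a nonempty polytope and $\mathbf D$ has $d$ rows. A decision $\mathbf x$ is *feasible* if the inner constraints can be satisfied for every $\mathbf u\in U$.

The column-and-constraint generation method of Zeng and Zhao (2013) needs an oracle for this property, unless every $\mathbf x\in X$ has it. Bertsimas and Shtern (2018) supply an exact oracle, DBC, which partitions the dual uncertainty set of Bertsimas and de Ruiter (2016) along the regions of optimal bases. This oracle can dominate the running time. In their largest unit commitment example, the solution was found in 375 seconds and verified in 12,443 seconds.

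Their Theorem 2 bounds the DBC tree by roughly $d^{2^{d+l}}$ nodes. In contrast, feasibility can always be decided by solving one linear problem for each of the at most $\binom{d+l}{l}$ vertices of $U$. We ask how far their bound can be lowered, and whether well-chosen points can make DBC competitive with enumeration in the worst case.

The question also concerns multiparametric programming. DBC divides the complement of a basis region by reversing its inequalities one at a time, as do the algorithms of Dua and Pistikopoulos (2000), Bemporad et al. (2002) and Borrelli et al. (2003). These cuts are known to split other regions. Later methods avoid them (Tøndel et al. 2003), and some take time linear in the number of regions (Jones and Maciejowski 2006). The number of regions can itself be exponential (Murty 1980), but we know of no earlier lower bound for this recursion that is superpolynomial in that number.

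The closest count is due to Foniok et al. (2014, Theorem 3.9). They show that, as the right-hand side varies, the basic solutions of a linear complementarity problem with a fixed $l\times l$ P-matrix have $2^{\Theta(l^2)}$ joint sign patterns in the worst case. Our upper bound uses the same arrangement argument. Their lower bound involves all bases at once, and so does not constrain a tree that chooses its bases adaptively.

Let $N$ be the number of dual feasible bases, which is the number of vertices of $U$ in the absence of degeneracy. For large $l$ and $d\ge2l$ we prove the following.

1. Every execution of DBC has size at most $2(N+1)(lN+1)^l=(d/l)^{O(l^2)}$.
2. There are instances on which every execution that scans rows in index order has size $(d/l)^{\Omega(l^2)}$, and hence $N^{\Omega(l)}$. The points may be chosen with full knowledge of the instance.
3. If the execution may also delete rows that are redundant for a basis region, there are instances that force size $(d/l)^{\Omega(\kappa l^2)}$, where $\kappa=\min\{1,\log(d/l)/\log l\}$.

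In our instances a scalar $t$ selects one of $2^k$ zones, and each zone is sliced into thin slabs in its own direction. Before a basis helps to locate $t$, it forces a cut along a slab of its zone. Any search for $t$ must use $\Omega(k)$ zones with independent directions, so the numbers of slabs multiply. The difficulty is that the direction must change somewhere, and the algorithm may place its points exactly there. We therefore use two copies of the construction, each of which hides the changes of the other.

Crossing families of slabs are a classical source of lower bounds for convex and binary space partitions (Chazelle 1984, Paterson and Yao 1990). We also use deformed products (Amenta and Ziegler 1999) and sawtooth functions built by repeated folding (e.g., Telgarsky 2016).

**Paper structure:** Section 2 describes DBC, states the results and proves the upper bound. Section 3 converts piecewise linear circuits into instances of (1). Sections 4 and 5 prove the two lower bounds.

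**Notations:** Vectors and matrices are in boldface, $\mathbf e$ is the all-ones vector, and $v^+=\max\{v,0\}$. Distances are measured in the maximum norm. The length and midpoint of an interval $J$ are $|J|$ and $\operatorname{mid}J$.

## 2 Dual Basis Cuts (DBC)

### 2.1 DBC Algorithm Description

Fix $\mathbf x$, and assume that $W=\{\mathbf w\ge\mathbf 0:\mathbf B^T\mathbf w\le\mathbf b\}$ has nonempty interior. Define

$$h(\mathbf w)=\max_{\mathbf u\in U}\,(-\mathbf w^T\mathbf{Cu})=\min_{\boldsymbol\lambda,\mathbf s\ge\mathbf 0}\{\mathbf d^T\boldsymbol\lambda:\ \mathbf D^T\boldsymbol\lambda-\mathbf s=-\mathbf C^T\mathbf w\}.\tag{2}$$

By duality, $\mathbf x$ is feasible if and only if $(\mathbf c-\mathbf{Ax})^T\mathbf w+h(\mathbf w)$ is bounded above on $W$.

The $l$ basic variables of a basis $I$ of the minimization problem in (2) are linear functions of $\mathbf w$. We call them the *rows* of $I$. Bertsimas and Shtern prescribe no reordering, and we list the rows in the order of their indices in $(\boldsymbol\lambda,\mathbf s)$. The *region* $W_I$ is the subset of $W$ on which all rows are nonnegative. The basis is *optimal* at $\mathbf w$ if it is dual feasible and $\mathbf w\in W_I$.

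A set $P\subseteq W$ is *certified* if some affine rule $(\boldsymbol\lambda(\mathbf w),\mathbf s(\mathbf w))$ is feasible in (2) throughout $P$ and keeps $(\mathbf c-\mathbf{Ax})^T\mathbf w+\mathbf d^T\boldsymbol\lambda(\mathbf w)$ bounded above on $P$.

**Algorithm 1 (DBC).** Start with $W$ as the only element, and regard it as secondary. Repeat the following steps.

1. If all unsplit elements are certified, report feasibility. If a primary element is not certified, report infeasibility.
2. Otherwise, split each uncertified unsplit element $P$:
   - (a) Choose a point of $\operatorname{int}P$ and a basis $I$ optimal there. Let $\rho_1,\rho_2,\dots$ be its nonzero rows.
   - (b) Create the primary element $W_I$ and, for each $j$, the secondary element
   $$P\cap\{\rho_1\ge0,\dots,\rho_{j-1}\ge0,\ \rho_j\le0\}.\tag{3}$$
   Discard the elements with empty interior.

In *reduced DBC*, any rows may be deleted before Step 2b, provided that the retained rows still define $W_I$ within $W$. Every execution of DBC is thus an execution of reduced DBC. The *size* of an execution is the number of elements that it creates.

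### 2.2 Bounds on the Size

For $d\ge2l$ we have $N\le\binom{d+l}{l}\le(d/l)^{4l}$.

**Theorem 1.** *Every execution of reduced DBC has size at most $2(N+1)(lN+1)^l$.*

*Proof.* The interior points of (3) and of its descendants satisfy $\rho_j<0$. Hence no basis is used twice on a path of secondary elements, and the depth is at most $N$.

The dual feasible bases have at most $lN$ rows in total, all of which are linear in $\mathbf C^T\mathbf w\in\mathbb R^l$. An arrangement of $lN$ hyperplanes in $\mathbb R^l$ has at most $(lN+1)^l$ open cells, so the nonzero rows have at most that many strict sign vectors. Each secondary element contains a point with a strict sign vector. Two elements of equal depth lie on opposite sides of some row, so these vectors differ. Finally, each split creates at most one primary element. ∎

**Theorem 2.** *There are constants $\gamma>0$ and $l_0$ with the following property. For all $l\ge l_0$ and $d\ge2l$, there are an instance of (1) and a feasible $\mathbf x$ on which every execution of DBC has size at least $(d/l)^{\gamma l^2}$. The instance has at most $l$ uncertain parameters, at most $d$ rows in $\mathbf D$, at most $l$ rows and columns in $\mathbf B$, and rational data of length polynomial in $l$ and $d$.*

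**Theorem 3.** *The same statement holds for reduced DBC with the bound $(d/l)^{\gamma\kappa l^2}$, where $\kappa=\min\{1,\log(d/l)/\log l\}$.*

## 3 Piecewise Linear Circuits

### 3.1 From Circuits to Two-Stage Problems

A *circuit* on a box $\Omega=\prod_{i=1}^{\nu}[0,L_i]$ has gates $g=1,\dots,G$. Gate $g$ has a finite nonempty set of designated *breakpoints*, which divide $\mathbb R$ into closed *pieces*. It applies a continuous function $f_g$, affine on each piece, to the argument

$$v_g=\varphi_g(\mathbf p)+\sum_{j<g}\alpha_{gj}f_j(v_j),$$

where $\varphi_g$ is affine in the input $\mathbf p\in\Omega$. The circuit also has a *scanning order* of its gates, which need not be the order of evaluation.

A *pattern* $\sigma$ chooses one piece for each gate. Replacing every $f_g$ by the affine extension of its chosen piece makes all quantities in the circuit affine in $\mathbf p$. We mark these affine functions by a superscript $\sigma$.

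The *rows* of $\sigma$ are $v_g^\sigma-\beta$ for each finite left endpoint $\beta$ of a chosen piece, and $\beta-v_g^\sigma$ for each finite right endpoint. A row *holds* where it is nonnegative. Let $\Omega_\sigma$ be the subset of $\Omega$ on which all rows hold. By induction on $g$, it consists of the inputs at which every $v_g$ lies in its chosen piece, and $v_g=v_g^\sigma$ there.

A *partition tree* is a finite tree of full-dimensional polytopes with root $\Omega$. At every node $K$, including the leaves, a *witness* $\mathbf p_0\in\operatorname{int}K$ and a pattern $\sigma$ with $\mathbf p_0\in\Omega_\sigma$ are chosen. The children of $K$ are all full-dimensional sets formed as in (3) from the nonconstant rows of $\sigma$, taken in scanning order. The order within a gate is arbitrary. In a *reduced partition tree*, rows may first be deleted as long as the retained ones define $\Omega_\sigma$ within $\Omega$.

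**Proposition 1.** *Consider a circuit whose gates have at most $2q-2$ breakpoints each, where $q\ge2$. There is an instance of (1) with $2G+2$ uncertain parameters, at most $q(2G+2)$ rows in $\mathbf D$, a $(\nu+3)\times(\nu+2)$ matrix $\mathbf B$, and a feasible $\mathbf x$, such that every execution of DBC is at least as large as some partition tree of the circuit. The same holds for reduced DBC and reduced partition trees.*

*Proof.* **Patterns as bases.** Choose $E$ larger than the absolute values of all breakpoints and of all $v_g^\sigma(\mathbf p)$, over all patterns and all $\mathbf p\in\Omega$. The *knots* of a gate are its breakpoints together with $\pm E$. With one variable per knot, consider

$$\begin{aligned}\min_{\boldsymbol\lambda\ge\mathbf 0}\ &\sum_gM_g\sum_\beta\beta^2\lambda_{g\beta}\\ \text{s.t. }&\sum_\beta\lambda_{g\beta}=1,\qquad \sum_\beta\beta\lambda_{g\beta}-\sum_{j<g}\alpha_{gj}\sum_\beta f_j(\beta)\lambda_{j\beta}=\varphi_g(\mathbf p)\qquad\forall g.\end{aligned}\tag{4}$$

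Its dual maximizes $\sum_g(\mu_g+\varphi_g(\mathbf p)\eta_g)$ subject to

$$\mu_g+\beta\eta_g\le M_g\beta^2+f_g(\beta)\sum_{j>g}\alpha_{jg}\eta_j\qquad\text{for every knot }\beta\text{ of every gate }g.\tag{5}$$

For $g=G,\dots,1$, choose $M_g$ and then $R_g$ so large that the following holds whenever $|\eta_j|\le R_j$ for all $j>g$: the slopes of the right-hand side of (5) between consecutive knots increase strictly and lie in $[-R_g,R_g]$.

Given $\sigma$, take the two knots that bound each chosen piece, with $\pm E$ in place of infinite endpoints. They form a block triangular basis of (4). Its basic variables are the interpolation weights of the $v_g^\sigma$. These are positive multiples of the rows of $\sigma$ and of functions $E\pm v_g^\sigma$. The latter are positive on $\Omega$ and never cut it.

In the associated dual solution, each line $\beta\mapsto\mu_g+\beta\eta_g$ is a chord between consecutive knots. This solution is feasible by backward induction on $g$. The basis is therefore optimal exactly on $\Omega_\sigma$.

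Conversely, take any optimal dual solution at $\mathbf p\in\Omega$. The interpolating primal solution puts positive weight on a breakpoint of every gate, so (5) is tight there. Thus $\eta_g$ lies between the two adjacent slopes. Backward induction shows that $|\eta_g|\le R_g$, and that each gate has either one tight knot or two consecutive ones. An optimal basis needs $2G$ tight constraints, so it comes from a pattern. Moreover, all optimal dual solutions have norm less than a constant $R$ that does not depend on $\mathbf p$.

**The instance.** Put $\mathbf u'=(\boldsymbol\mu,\boldsymbol\eta)+R\mathbf e$. Let $U'$ be defined by (5), $\mathbf u'\ge\mathbf 0$ and $\mathbf e^T\mathbf u'\le4GR$. The added constraints are inactive at all optimal solutions, so the optimal bases and their rows are unchanged.

Let $U=U'\times[0,1]^2$, and list the constraints (5) first in $\mathbf D$, in scanning order. Take $\mathbf b=\mathbf 0$, and choose $\mathbf B$ so that $W$ is the cone over $\{1\}\times\Omega\times[0,1]^2$. Define $\mathbf C$ and $\mathbf c$ by requiring, for $\mathbf w=(1,\mathbf p,\boldsymbol\omega)$,

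$$-\mathbf C^T\mathbf w=\big(\mathbf e,\ (\varphi_g(\mathbf p))_g,\ M(\omega_1-\omega_2),\ M(\omega_1+\omega_2-1)\big),\qquad \mathbf c^T\mathbf w=-M\omega_1-M/4.$$

Then

$$h(\mathbf w)=h'(\mathbf p)+M(\omega_1-\omega_2)^++M(\omega_1+\omega_2-1)^+,$$

where $h'$ is the contribution of $U'$. Choose $M>4\max_\Omega|h'|$ and $X=\{\mathbf 0\}$. The sum of the two positive parts is convex and equals $\omega_1$ at the four corners of the square. Hence $\mathbf c^T\mathbf w+h(\mathbf w)\le0$ on $W$, and $\mathbf x=\mathbf 0$ is feasible.

**The execution.** We claim that no cone over a set $\{1\}\times K\times[0,1]^2$, with $K\ne\emptyset$, is certified. Otherwise, the linear part of the certifying rule would be feasible on the cone and would have nonpositive objective there.

Fix $\mathbf p\in K$. The multipliers of the two upper bounds of $[0,1]^2$ are affine in $\boldsymbol\omega$, and they dominate $M(\omega_1-\omega_2)^+$ and $M(\omega_1+\omega_2-1)^+$. Averaging over opposite corners shows that each is at least $M/2$ at $\boldsymbol\omega=(\frac12,\frac12)$. The objective there is at least $h'(\mathbf p)+M/4>0$, a contradiction.

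Since $\mathbf x$ is feasible, the algorithm splits every such cone that it creates. Each optimal basis consists of a pattern basis followed by two rows that, on the slice $\{1\}\times\Omega\times[0,1]^2$, depend only on $\boldsymbol\omega$. The pattern rows come first, so they create exactly the cones corresponding to the children of $K$.

On this slice, $W_I$ is the product of $\Omega_\sigma$ and a nonempty subset of the square. In reduced DBC, the retained pattern rows must therefore define $\Omega_\sigma$. The resulting tree is finite by Theorem 1. ∎

The constants in this proof arise from $O(G)$ rounds of additions and multiplications by numbers of polynomial length. The instance thus has length polynomial in that of the circuit.

### 3.2 The Comb

Fix positive integers $k,n,Q$, an integer $q\ge2$ with $kQ\le q^n$, an even integer $L\ge16$, and $\Lambda\ge2Q$. The *dyadic intervals of depth* $i\le k$ are obtained by dividing $[0,2^kL]$ into $2^i$ equal closed intervals. Those of depth $k$ are the *zones*.

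A *comb* has inputs $t\in[0,2^kL]$ and $\mathbf z\in[0,Q]^k$. Put

$$v_1=t-2^{k-1}L,\qquad v_{i+1}=|v_i|-2^{k-i-1}L,\qquad \xi=\Lambda\sum_{i=1}^k\big[v_i^+-(v_i-z_i/\Lambda)^+\big].$$

Since $|v_i|=2v_i^+-v_i$, this takes $2k$ gates, namely $v_i^+$ and $(v_i-z_i/\Lambda)^+$. We call them the *selector*. Note that $0\le\xi\le q^n$.

On a dyadic interval of depth $i-1$ with midpoint $m$, we have $v_i=\pm(t-m)$. Thus the pieces chosen for the gates $v_i^+$ specify a zone $Z$. Its *code* $\boldsymbol\chi(Z)\in\{0,1\}^k$ has $\chi_i=1$ when $v_i\ge0$ on $Z$. Two codes agree in their first $i$ entries if and only if the zones lie in a common dyadic interval of depth $i$.

The comb ends with $n$ *folds*,

$$\psi_0=\xi,\qquad \psi_i=\operatorname{dist}(\psi_{i-1},\,2q^{n-i}\mathbb Z),\qquad i=1,\dots,n.$$

The argument of fold $i$ lies in $[0,q^{n-i+1}]$, so it needs only the breakpoints $jq^{n-i}$, $1\le j<q$. Its two outer pieces are extended affinely. The output of the comb is $\Psi=\psi_n\in[0,1]$.

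**Lemma 1.** *Let the rows of a comb pattern $\sigma$ hold at $(t_0,\mathbf z_0)$, where $\mathbf z_0>\mathbf 0$. Let $Z\ni t_0$ be its zone and $\boldsymbol\chi$ the code of $Z$.*

*(a) Each selector row has the form $\pm(t-m)+\theta z_i/\Lambda$, where $\theta\in\{0,\pm1\}$ and $m$ is an endpoint of a dyadic interval containing $Z$.*

*(b) Each fold row, and also $\Psi^\sigma$, has the form $\pm(\xi^\sigma-j)$ for an integer $j\in[0,q^n]$. Of two fold rows with the same sign, the one from the later fold implies the other.*

*(c) One of the following holds.*

- *The pattern is* stable*: $\xi^\sigma=\boldsymbol\chi\cdot\mathbf z$, and the selector rows hold for all $\mathbf z\in[0,Q]^k$ and all $t\in Z$ at distance at least $1$ from the endpoints of $Z$.*
- *The pattern is* switching *at an endpoint $m$ of $Z$: $|t_0-m|\le Q/\Lambda$, and $\xi^\sigma=\pm\Lambda(t-m)+\bar{\boldsymbol\chi}\cdot\mathbf z$ for some $\bar{\boldsymbol\chi}\in\{0,1\}^k$.*

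*Proof.* Part (a) follows from the formula for $v_i$, since the midpoint of a dyadic interval is an endpoint of both its halves.

For (b), the choices at the first $i$ folds specify an interval of the form $[jq^{n-i},(j+1)q^{n-i}]\subseteq[0,q^n]$. As a function of $\xi^\sigma$, $\psi_i^\sigma$ maps it isometrically onto $[0,q^{n-i}]$. These intervals are nested, and each row of fold $i$ bounds $\xi^\sigma$ by an endpoint of the $i$th interval.

For (c), call a selector gate *on* if its right piece is chosen. Since $\mathbf z_0>\mathbf 0$, the second gate of pair $i$ is on only if the first is. The pair contributes $0$ to $\xi^\sigma$ if both are off, and $z_i$ if both are on. Otherwise it contributes $\Lambda v_i^\sigma$, and $0\le v_i(t_0)\le Q/\Lambda$. The zeros of different $v_i$ are different multiples of $L$, so this occurs for at most one $i$. If it occurs, the pattern is switching. If not, it is stable, because $|v_i|\ge1>z_i/\Lambda$ at the stated values of $t$. ∎

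The next two lemmas turn paths in a tree into a bound on its size.

**Lemma 2.** *Let $J_1\supseteq\dots\supseteq J_S$ be dyadic intervals, and let $Z_j\subseteq J_j$ be zones with $Z_j\not\subseteq J_{j+1}$ for $j<S$. Then at least $S-1$ of their codes are linearly independent.*

*Proof.* The first nonzero entry of $\boldsymbol\chi(Z_j)-\boldsymbol\chi(Z_{j+1})$ has index greater than the depth of $J_j$ and at most the depth of $J_{j+1}$. These $S-1$ differences are therefore independent. ∎

**Lemma 3.** *Let $\mathcal E$ be a finite family of integer linear forms on $\mathbb R^{k'}$. Assign a number $\mu(K,e)$ to each node $K$ of a tree and each $e\in\mathcal E$. Suppose that every $\boldsymbol\zeta\in\{1,\dots,Q-1\}^{k'}$ has a node $K$ and $r$ independent forms $e\in\mathcal E$ with $|e(\boldsymbol\zeta)-\mu(K,e)|\le T$. Then the number of nodes is at least*

$$\left(\frac{Q-1}{|\mathcal E|\,(2T+1)}\right)^{r}.$$

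*Proof.* Fix the node and the forms, and choose $r$ coordinates on which the forms are independent. The point $\boldsymbol\zeta$ is determined by its other coordinates and by the $r$ integer values $e(\boldsymbol\zeta)$. Each node thus serves at most $|\mathcal E|^r(2T+1)^r(Q-1)^{k'-r}$ points. ∎

## 4 Lower Bound for DBC

Take $L=16$, $\Lambda=2Q$, $\Gamma=2^{k+5}$ and $\Omega=[0,(2^k-1)L]\times[0,Q]^k$. We use two combs, with inputs $(t,\mathbf z)$ and $(t+8,\mathbf z)$. To each comb we add two gates that compute

$$\delta=8-\big|\,|v_k|-8\,\big|,\qquad F=\min\{\Psi,\delta-1\}=\Psi-(\Psi-\delta+1)^+.$$

Here $\delta$ is the distance from the first input of the comb to $L\mathbb Z$. Each comb also gets a *guard* gate with argument $F$, breakpoints $\pm\Gamma$ and output zero. The scanning order starts with the two guards, continues with $v_1^+,\dots,v_k^+$ of the first comb, and is arbitrary afterwards.

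**Lemma 4.** *At any node, each guard row is either positive on $\Omega$ or of the form $\pm\boldsymbol\chi\cdot\mathbf z+\text{integer}$ for a code $\boldsymbol\chi$. For the zone $Z$ of at least one comb, the guard rows confine $\boldsymbol\chi(Z)\cdot\mathbf z$ to an interval of length $2\Gamma$.*

*Proof.* Since $|F|\le1$, the guard rows of a comb are $\Gamma\pm F^\sigma$. If the pattern chooses the branch $\delta-1$ of the minimum, then $|F^\sigma|\le2^kL+1<\Gamma$ on $\Omega$. If it chooses $\Psi$, then $\delta\ge1$ at the witness. The comb is then stable, and $F^\sigma=\pm\boldsymbol\chi\cdot\mathbf z+\text{integer}$. The two values of $\delta$ sum to $8$, so one comb has $\delta-1\ge3$ and must choose $\Psi$. ∎

**Proposition 2.** *Let $k\ge8$ and $S=\lfloor(k-2)/3\rfloor$. Every partition tree of this circuit has at least $\big((Q-1)/2^{2k+8}\big)^{S-1}$ nodes.*

*Proof.* Fix $\boldsymbol\zeta\in\{1,\dots,Q-1\}^k$ and put $\mathbf z^*=\boldsymbol\zeta+\mathbf e/(2k)$. No nonconstant guard row vanishes on $\Omega\cap\{\mathbf z=\mathbf z^*\}$.

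We descend the tree while maintaining a dyadic interval $J$, initially $[0,2^kL]$. Let $J'$ always denote the second quarter of $J$. The invariant is that the segment $\operatorname{int}J'\times\{\mathbf z^*\}$ lies in the interior of the current node. We record zones on the way and stop after $S$ records. Each record will increase the depth of $J$ by three, so $|J|\ge4L$ throughout.

If a guard row is negative on the segment, the whole segment lies in the interior of one child, and we move there.

Otherwise, let $Z$ be the zone given by Lemma 4. If $Z\subseteq J$, we record $Z$ and replace $J$ by a half of $J'$ that does not contain $Z$. In either case we now have $Z\not\subseteq J$. The zone of the first comb is equal or adjacent to $Z$, so it is not contained in $J'$.

Let $i$ be the first index at which the code of that zone differs from the common prefix of the codes in $J'$. On the segment, the rows of $v_1^+,\dots,v_{i-1}^+$ are positive and the row of $v_i^+$ is negative. So the segment again lies in the interior of one child, and the guard rows hold on all of that child.

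The descent can always continue and the tree is finite, so $S$ zones are eventually recorded. By Lemma 2, $S-1$ of their codes are independent. At the final node $K$, each recorded code satisfies

$$\big|\boldsymbol\chi\cdot\boldsymbol\zeta-\max_K\boldsymbol\chi\cdot\mathbf z\big|\le2\Gamma+1.$$

Lemma 3, with $|\mathcal E|=2^k$, gives the bound. ∎

*Proof of Theorem 2.* Take $q=\lfloor d/l\rfloor$, $n=\lfloor l/8\rfloor$, $k=\lfloor n/4\rfloor$ and $Q=\lfloor q^n/k\rfloor$. The circuit has $G=4k+2n+6$ gates. For large $l$ we have $2G+2\le l$, so Proposition 1 gives an instance of the required dimensions.

For large $l$ we also have $(Q-1)/2^{2k+8}\ge q^{n/4}$. By Proposition 2, every execution has size $q^{\Omega(l^2)}$. The result follows from $q\ge(d/l)^{1/2}$. ∎

## 5 Lower Bound for Reduced DBC

The guard rows are redundant, so reduced DBC may delete them. We now hide the zone boundaries in another way, by bending the boundaries of one comb along the sawtooth of the other.

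### 5.1 The Circuit and Its Rounding

Let $\mathbf p=(t,\mathbf z,\mathbf z')$ range over $\Omega=[0,(2^k-1)L]\times[0,Q]^{2k}$, so that $\nu=2k+1$. Set

$$H=(\nu+1)!,\qquad L=8H,\qquad\varepsilon=\frac1{2H},\qquad\Lambda=\frac{2^kL+q^n+1}{\varepsilon}.$$

The *inner* comb has inputs $(t,\mathbf z)$ and output $\Psi$. The *outer* comb has inputs $(t',\mathbf z')$, where

$$t'=t+L/2+\Psi.$$

The scanning order lists the outer folds first, then the inner folds in the order $n,\dots,1$, and finally both selectors.

A *unit form* is a nonconstant affine function with coefficients in $\{0,\pm1\}$ and an integer constant term. A point is *generic* if every unit form has absolute value at least $1/H$ there. The *range* of a polytope is its projection onto the $t$-axis.

**Lemma 5.** *Let $P\subset\mathbb R^\nu$ be a nonempty polytope defined by inequalities in unit forms.*

*(a) A point that violates each inequality by at most $\theta$ is within $H\theta$ of $P$.*

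*(b) If $\mathbf p\in P$ and $\tau$ is in the range of $P$, then $P$ has a point with $t=\tau$ within $H|\tau-t(\mathbf p)|$ of $\mathbf p$.*

*(c) If $P$ is full-dimensional, each of its points is within $1$ of a generic point of $P$.*

*Proof.* We use the following result of Cook et al. (1986). Let $\mathbf M$ be an integer matrix with $\nu$ columns whose subdeterminants have absolute value at most $D$. If $\mathbf{Mp}\le\mathbf f$ and the system $\mathbf{Mp}'\le\mathbf f'$ is feasible, then the latter has a solution with $\|\mathbf p-\mathbf p'\|\le\nu D\|\mathbf f-\mathbf f'\|$. Here $\nu D\le\nu\cdot\nu!\le H$, which proves (a). Adding the equation $t=\tau$ to the system proves (b).

For (c), consider the arrangement formed by the zero sets of all unit forms. The given point lies in the closure of an open cell contained in $P$, and this cell lies in a unit cube. For each linear part, take the smallest unit form that is positive on the cell. Maximize $\theta$ subject to all these forms being at least $\theta$. The optimum is positive and is attained at a vertex. By Cramer's rule it is at least $1/(\nu+1)!$, so the maximizer is a generic point of the cell. ∎

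Fix a node $K$ with witness $\mathbf p_0=(t_0,\mathbf z_0,\mathbf z_0')$ and pattern $\sigma$. Let $Z,Z'$ be the inner and outer zones, with codes $\boldsymbol\chi,\boldsymbol\chi'$. Each of these zones contains a point within $L$ of $t_0$.

If $t_0$ is within $3$ of a multiple of $L$, then $t'(\mathbf p_0)$ is within $4$ of $\operatorname{mid}Z'$, and the outer comb is stable. This leaves two cases.

- **Case I.** The inner comb is stable. Then $t'^\sigma=t\pm\boldsymbol\chi\cdot\mathbf z+\text{integer}$.
- **Case II.** The inner comb is switching at some $m_0$, and the outer comb is stable.

By Lemma 1, every nonconstant row $\rho$ has a positive multiple that is within $\varepsilon$ of a unit form $\hat\rho$ throughout $\Omega$. These *rounded rows* are as follows.

| Rows | Case I | Case II |
|---|---|---|
| Outer folds, outer comb stable | $\pm\boldsymbol\chi'\cdot\mathbf z'+\text{integer}$ (exact) | $\pm\boldsymbol\chi'\cdot\mathbf z'+\text{integer}$ (exact) |
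| Outer folds, outer comb switching at $m$ | $\pm(t'^\sigma-m)$ | does not occur |
| Inner folds | $\pm\boldsymbol\chi\cdot\mathbf z+\text{integer}$ (exact) | $\pm(t-m_0)$ |
| Inner selector | $\pm(t-m)$ | $\pm(t-m)$ |
| Outer selector | $\pm(t'^\sigma-m)$ | $\pm(t-m_0)$ |

In the selector entries, $m$ is as in Lemma 1(a). To obtain the table, divide each row that contains the factor $\Lambda$ by $\Lambda$. Its remaining terms are then at most $(2^kL+q^n+1)/\Lambda=\varepsilon$ in absolute value. In the other rows the error is at most $Q/\Lambda$.

Let $\hat K\subseteq\Omega$ be obtained by rounding all inequalities on the path to $K$. We use three properties of this polytope.

- Each point of $K$ violates the inequalities of $\hat K$ by at most $\varepsilon$.
- At a generic point of $\Omega$, each row has the same nonzero sign as its rounding. Such a point lies in $\hat K$ if and only if it lies in $\operatorname{int}K$.
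- $\hat K$ is the product of a polytope in $(t,\mathbf z)$ and a polytope in $\mathbf z'$.

In particular, a generic point $\mathbf p\in\hat K\setminus\Omega_\sigma$ lies in a unique child of $K$, determined by the first retained row that it violates. The condition $\mathbf p\notin\Omega_\sigma$ holds whenever $|t(\mathbf p)-t_0|>L$.

### 5.2 The Effect of One Split

We first show that deleting rows cannot remove the thin slabs.

**Lemma 6.** *In Case I, every point of $\Omega$ that satisfies the retained inner fold rows has $|\boldsymbol\chi\cdot(\mathbf z-\mathbf z_0)|<2$. In Case II, every point of $\Omega$ that satisfies the retained outer fold rows has $|\boldsymbol\chi'\cdot(\mathbf z'-\mathbf z_0')|\le1$.*

*Proof.* In Case II, replace $\mathbf z_0'$ by $\mathbf z'$ in the witness. The inner rows and $t'^\sigma$ do not change, and the outer selector rows still hold by stability. The new point satisfies all retained rows, so it lies in $\Omega_\sigma$. The outer output, which is $\pm\boldsymbol\chi'\cdot\mathbf z'+\text{integer}$, thus lies in $[0,1]$ at both points.

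In Case I, suppose that the claim fails. By convexity, some $\bar{\mathbf z}\in[0,Q]^k$ satisfies the retained inner fold rows and has $|\boldsymbol\chi\cdot(\bar{\mathbf z}-\mathbf z_0)|=2$. We choose $\bar t$ so that all outer rows hold at $(\bar t,\bar{\mathbf z},\mathbf z_0')$.

If $t_0$ is at distance at least $3$ from the endpoints of $Z$, take $\bar t=t_0\pm2$ so that $t'^\sigma$ is unchanged. Otherwise, take the point $\bar t\in Z$ at distance $3$ from the nearby endpoint. Then $t'^\sigma$ stays within $9$ of $\operatorname{mid}Z'$, and the outer rows hold by stability.

In both situations the inner selector rows hold by stability. The new point is in $\Omega$, since $t_0<(2^k-1)L$ implies that $Z$ is not the last zone. It satisfies all retained rows, so it lies in $\Omega_\sigma$. But $\Psi^\sigma$ has changed by $2$, whereas $\Psi^\sigma\in[0,1]$ on $\Omega_\sigma$. This is a contradiction. ∎

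The next lemma limits how a split can shorten the range. Call a number *special* if it is an endpoint of a dyadic interval containing $Z$ or $Z'$.

**Lemma 7.** *Let $\mathbf p\in\hat K\setminus\Omega_\sigma$ be generic, and let $K^+$ be the child containing it. Then the range of $\hat K^+$ either equals that of $\hat K$ or contains a point within $L$ of a special number.*

*Proof.* Let $\rho$ be the first retained row violated by $\mathbf p$. If $\rho$ is a fold row of a stable outer comb, all new inequalities involve only $\mathbf z'$. The range is then unchanged, by the product structure of $\hat K$.

In all other cases we find a point $\bar{\mathbf p}\in K$ such that

- $\bar{\mathbf p}$ satisfies the retained rows preceding $\rho$,
- $\hat\rho(\bar{\mathbf p})\le2$, and
- $t(\bar{\mathbf p})$ is within $L/2+4$ of a special number.

By Lemma 5(a), $\bar{\mathbf p}$ is then within $2H$ of $\hat K^+$. This suffices because $L/2+4+2H\le L$.

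Let $\mathbf p_1$ be the point of the segment $[\mathbf p_0,\mathbf p]$ at which $\rho=0$. Both $\mathbf p_0$ and $\mathbf p_1$ lie in $K$ and meet the first requirement. The witness $\mathbf p_0$ also meets the third, and $\mathbf p_1$ meets the second.

*(i) $\rho$ is a fold row of a switching outer comb.* Then $|\hat\rho(\mathbf p_0)|\le Q/\Lambda$, and we take $\bar{\mathbf p}=\mathbf p_0$.

*(ii) $\rho$ is an inner fold row in Case I.* Then $\mathbf p_1$ satisfies all retained inner fold rows. Indeed, those scanned after $\rho$ with the same sign are implied by $\rho$, by Lemma 1(b) and the scanning order. Those with the opposite sign increase along the segment. Lemma 6 now gives $\rho(\mathbf p_0)<2$, and we take $\bar{\mathbf p}=\mathbf p_0$.

*(iii) $\rho$ is an outer selector row in Case I.* Then $\hat\rho=\pm(t'^\sigma-m)$ with $m$ special. The inner fold rows precede $\rho$, so Lemma 6 gives $-2<\Psi^\sigma(\mathbf p_1)<3$. Thus $|t(\mathbf p_1)-m|\le L/2+3+\varepsilon$, and we take $\bar{\mathbf p}=\mathbf p_1$.

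*(iv) Any other row.* Then $\hat\rho=\pm(t-m)$ with $m$ special, and we take $\bar{\mathbf p}=\mathbf p_1$. ∎

Put $\Delta=2^kLH+1$ and $T_0=(k+2)\Delta$.

**Lemma 8.** *Under the assumptions of Lemma 7, at least one of the following holds.*

*(a) Some form $e\in\{\pm\boldsymbol\chi\cdot\mathbf z,\ \pm\boldsymbol\chi'\cdot\mathbf z'\}$ satisfies $\max_{\hat K^+}e\le e(\mathbf p)+T_0$.*

*(b) $\hat K^+$ contains every point of $\hat K$ within $\Delta$ of $\mathbf p$.*

*Proof.* Consider all retained fold rows in Case I, and the retained outer fold rows in Case II. They form an initial segment of the retained rows. If $\mathbf p$ satisfies all of them, then (a) follows from Lemma 6, because the rows in that lemma equal their roundings.

Otherwise, the table shows that each new inequality of $\hat K^+$ has the form $f\ge0$ with

$$f=-e+\theta t+\text{integer},$$

where $e$ is as in (a) and $\theta\in\{0,\pm1\}$. Each such $f$ has at most $k+1$ nonzero coefficients. If all of them have $f(\mathbf p)\ge(k+1)\Delta$, then (b) holds. If one has a smaller value, then on $\hat K^+$

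$$e-e(\mathbf p)\le f(\mathbf p)+2^kL\le T_0,$$

which is (a). ∎

### 5.3 Counting the Nodes

**Proposition 3.** *For large $k$, every reduced partition tree of this circuit has at least $\big((Q-1)/k^{5k}\big)^r$ nodes, where $r=\lfloor S/4\rfloor-1$ and $S=\lfloor(k-3)/5\rfloor$.*

*Proof.* Fix $\boldsymbol\zeta\in\{1,\dots,Q-1\}^{2k}$. We descend the tree while maintaining a node $K$, a dyadic interval $J$ and a generic point $\mathbf p\in\hat K$ such that

$$|t(\mathbf p)-\operatorname{mid}J|\le1,\quad\text{and the range of }\hat K\text{ has a point at distance at least }|J|/4\text{ from }\operatorname{mid}J.\tag{6}$$

We start at the root, with $J=[0,2^{k-1}L]$ and with $\mathbf p$ within $1$ of $(\operatorname{mid}J,\boldsymbol\zeta)$. We record forms on the way and stop after $S$ records. Each record will increase the depth of $J$ by five, so $|J|\ge4L$ throughout.

**A far witness.** Suppose that $\operatorname{dist}(t_0,J)>L$. Then neither $Z$ nor $Z'$ is contained in $J$, so no special number lies in $\operatorname{int}J$. We move to the child containing $\mathbf p$. Lemma 7 preserves (6), since $|J|/2-L\ge|J|/4$.

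**A near witness.** Suppose that $\operatorname{dist}(t_0,J)\le L$. By (6), the range of $\hat K$ contains one of the two middle quarters of $J$, except possibly for a part of length $1$ next to $\operatorname{mid}J$. It therefore contains seven consecutive dyadic intervals of length $|J|/32$ in that quarter. The first or the last of them, say $J^*$, is at distance greater than $L$ from $t_0$.

By Lemma 5(b) and (c), there is a generic point $\mathbf p^*\in\hat K$ within $\Delta$ of $\mathbf p$ with $|t(\mathbf p^*)-\operatorname{mid}J^*|\le1$. We move to the child $K^+$ containing $\mathbf p^*$, and apply Lemma 8 to $\mathbf p^*$.

- If alternative (b) holds, then $\hat K^+$ contains $\mathbf p$. By Lemma 5(b), it also has the same range as $\hat K$. We keep $J$ and $\mathbf p$.
- Otherwise, we record the form given by (a), together with its zone, and replace $(J,\mathbf p)$ by $(J^*,\mathbf p^*)$. The new pair satisfies (6) at $K$, and the witness is far from $J^*$. The argument for a far witness then gives (6) at $K^+$.

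**The records.** The tree is finite, so $S$ records are eventually made. Let $J_0\supset\dots\supset J_S$ be the successive intervals, and let $Z_j$ be the zone recorded when $J_j$ is replaced. Then $Z_j\not\subseteq J_{j+1}$, and all of $Z_j$ lies within $3L$ of $J_j$. For $j\ge1$ this gives $Z_j\subseteq J_{j-1}$, because $J_j$ lies in the middle half of $J_{j-1}$.

Among the records with odd $j$, at least $\lfloor S/4\rfloor$ are forms in the same group of variables, $\mathbf z$ or $\mathbf z'$. Lemma 2 applies to their zones $Z_j$ and the intervals $J_{j-1}$. Hence $r$ of the recorded forms are independent.

Every maintained point has its $(\mathbf z,\mathbf z')$ part within $S\Delta+1$ of $\boldsymbol\zeta$. The final polytope $\hat K$ contains the last such point, and it is contained in all earlier polytopes of the descent. Each recorded form $e$ therefore satisfies

$$\big|e(\boldsymbol\zeta)-\max_{\hat K}e\big|\le T:=T_0+k(S\Delta+1).$$

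We apply Lemma 3 with $|\mathcal E|\le2^{k+2}$. Since $T=O(k^22^kH^2)$ and $H^2=k^{4k}2^{O(k)}$, we have $|\mathcal E|(2T+1)\le k^{5k}$ for large $k$. ∎

*Proof of Theorem 3.* Take $q=\lfloor d/l\rfloor$, $n=\lfloor l/8\rfloor$, $k=\lfloor\kappa n/40\rfloor$ and $Q=\lfloor q^n/k\rfloor$. Since $\kappa\ge1/\log_2l$, the parameter $k$ tends to infinity with $l$, uniformly in $d$. The circuit has $G=4k+2n$ gates, so Proposition 1 gives an instance of the required dimensions. Moreover,

$$5k\log k\le\frac{\kappa n}{8}\log l\le\frac n8\log(d/l)\le\frac n4\log q.$$

Thus $(Q-1)/k^{5k}\ge q^{n/4}$ for large $l$. By Proposition 3, every execution has size $q^{\Omega(nk)}=(d/l)^{\Omega(\kappa l^2)}$. ∎

**Remark 1.** Problem (4) is a multiparametric linear program whose right-hand side depends on a parameter in a box. Reduced partition trees describe the recursive exploration of Bemporad et al. (2002) and Borrelli et al. (2003) on this program, provided that regions are taken from optimal bases, inequalities are reversed in index order, and redundancy is judged within the parameter box. Under these conventions, Proposition 3 shows that no choice of points makes that recursion polynomial in the input length and the number of regions.

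## 6 Conclusions

For $d\ge2l$, the doubly exponential bound on the DBC tree can be lowered to $(d/l)^{O(l^2)}$. With rows scanned in index order, no choice of points or bases improves this beyond the constant in the exponent. In the worst case, the tree is then larger than the number of vertices of $U$ by a power $\Omega(l)$. For $d\ge l^{1+\epsilon}$, the conclusion survives the deletion of rows that are redundant for a basis region.

The lower bounds do not cover variants that reorder the rows according to the data, or that delete rows which are redundant only within the current element. Whether such variants can have size polynomial in $N$ and $l$ remains open, as does the need for the factor $\kappa$ in Theorem 3.
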